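\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Derivation of the Exact Solution\\ for M/M/$c$/Setup Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The M/M/$c$/Setup queue models a data center that switches its idle servers off. For the stable queue, Phung-Duc obtained the joint stationary distribution of the numbers of busy servers and jobs by means of generating functions. We give a shorter proof. One substitution turns the balance equations into a first-order recursion, whatever the number of busy servers. The boundary probabilities, the explicit tail and the conditional decomposition of the queue length all follow from it. We also show that the decay rates in the tail are either all distinct or all equal, and we give a formula with positive coefficients that covers both cases. The solution takes $O(c^2)$ arithmetic operations and $c-1$ square roots.
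\end{abstract}

\section{Introduction}
A data center can save power by switching off idle servers, but jobs must then wait while these servers restart. The basic Markovian model of this compromise is the M/M/$c$/Setup queue with the ON-OFF policy, under which any number of servers may restart simultaneously.

Artalejo et al.~\cite{AEL} use difference equations to solve the variant where servers restart one at a time. For the ON-OFF policy, Gandhi et al.\ give approximations in~\cite{GHA} and exact transforms, by the recursive renewal reward method, in~\cite{RRR}. The joint stationary distribution is due to Phung-Duc~\cite{PD}. His main result (Lemmas~3.1 and~3.2, equation~(30) and Remarks~3--6; we refer to the arXiv version throughout) has two parts. The states with at most $c$ jobs are computed by a recursion with positive coefficients, at a total cost of $O(c^2)$. The remaining probabilities with $i$ busy servers are a linear combination of $i+1$ geometric sequences, provided that their ratios are distinct.

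Our purpose is to prove this result more simply, assuming only stability. In~\cite{PD} the infinite part of the chain is first solved by transforms, and a relation of the form $\pi_{i,j}=a+b\,\pi_{i,j-1}$ is then established on the finite part. We use this relation as the \emph{definition} of $a$, for all $j>i$ at once. The balance equations become first-order equations (Lemma~\ref{lem:key}), and it only remains to sum a geometric series (Theorem~\ref{thm:main}). No functional equation has to be solved. We also prove the case of coincident ratios, which is only sketched in~\cite{PD} (Theorem~\ref{thm:all}).

Several ingredients come from earlier work. The boundary recursion and the cut equation~\eqref{eq:cut} are those of~\cite{PD}; see~\cite{PDfinite} for a finite buffer. The substitution is the standard factorization of a tridiagonal matrix, a scalar form of the factorizations in~\cite{GH,BZ}. The closest derivation without transforms is the clearing analysis of Doroudi et al.~\cite{CAP}, which also takes one value of $i$ at a time. Rates that are linear in one coordinate are exploited by Adan and Resing~\cite{AR}, and our binomial formulas are analogous to the product forms of Selen et al.~\cite{SAL}. The basis in Theorem~\ref{thm:all} is familiar from the canonical form of acyclic discrete phase-type distributions~\cite{BHST}.

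Section~\ref{sec:model} sets up the Markov chain and Section~\ref{sec:main} contains the proof. Section~\ref{sec:matrix}, which the proof does not need, recovers the matrices $G$ and $R$. We compare methods in Section~\ref{sec:comp}, work out an example in Section~\ref{sec:ex} and conclude in Section~\ref{sec:concl}.

\section{Model and Markov Chain}\label{sec:model}
\subsection{Model}
There are $c\ge1$ servers and a Poisson stream of jobs with rate $\lambda>0$. Service and setup times are independent and exponential, with rates $\mu>0$ and $\alpha>0$. Each waiting job keeps one server in setup, as far as servers are available. A server that is neither serving nor needed for this purpose is switched off at once. Throughout the paper we assume
\[
\rho=\frac{\lambda}{c\mu}<1 .
\]

\subsection{Markov chain and notation}
The number $C$ of busy servers and the number $N$ of jobs form an irreducible Markov chain on $\mathcal S=\{(i,j):0\le i\le c,\ j\ge i\}$. We call the states with $C=i$ \emph{row} $i$. From $(i,j)$ the chain moves
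\begin{itemize}
\item to $(i,j+1)$ at rate $\lambda$;
\item to $(i+1,j)$ at rate $s_{i,j}=(\min(j,c)-i)\alpha$;
\item to $(i,j-1)$ if $j>i$, or to $(i-1,i-1)$ if $j=i$, at rate $i\mu$.
\end{itemize}
For $j>c$ the function $j+(c-i)\mu/\alpha$ has drift $\lambda-c\mu<0$. By Foster's criterion there is a unique stationary distribution $(\pi_{i,j})$, and it is positive on $\mathcal S$. We put $\pi_{i,j}=0$ outside $\mathcal S$; in particular $\pi_{-1,j}=\pi_{c,c-1}=0$.

Balancing the flow at a state with $j>i$, and the flow between rows $i-1$ and $i$, gives
\begin{align}
(\lambda+i\mu+s_{i,j})\pi_{i,j}&=\lambda\pi_{i,j-1}+i\mu\pi_{i,j+1}+s_{i-1,j}\pi_{i-1,j}, && j>i, \label{eq:bal}\\
i\mu\pi_{i,i}&=\sum_{j\ge i}s_{i-1,j}\pi_{i-1,j}, && 1\le i\le c. \label{eq:cut}
\end{align}
To state the results in the form of~\cite{PD}, we write
\[
\Pi_i(z)=\sum_{j\ge i}\pi_{i,j}z^{j-i},\qquad \widehat\Pi_i(z)=\sum_{j\ge c}\pi_{i,j}z^{j-i}.
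\]
For $0\le i\le c$ let
\begin{equation}\label{eq:f}
f_i(z)=(\lambda+i\mu+(c-i)\alpha)z-\lambda z^2-i\mu=\lambda(z-z_i)(\hat z_i-z).
\end{equation}
If $i<c$ then $f_i(0)\le0<f_i(1)$, so the roots can be labeled with $0\le z_i<1<\hat z_i$. For $i=c$ they are $z_c=1$ and $\hat z_c=1/\rho$. Finally, put
\[
r_i=\frac1{\hat z_i},\qquad \gamma_i=\frac{(c-i+1)\alpha}{\lambda}.
\]
Comparing coefficients in~\eqref{eq:f} gives
\begin{equation}\label{eq:vieta}
i\mu r_i=\lambda z_i,\qquad \lambda+i\mu+(c-i)\alpha-i\mu r_i=\lambda/r_i .
\end{equation}

\section{First-Order Approach}\label{sec:main}
\subsection{Explicit expressions}
Set $b^{(i)}_j=r_i$ for $j\ge c$, and for $j=c-1,\dots,i+1$ set
\begin{equation}\label{eq:b}
b^{(i)}_j=\frac{\lambda}{\lambda+i\mu+s_{i,j}-i\mu b^{(i)}_{j+1}} .
\end{equation}
These numbers are well defined, and
\begin{equation}\label{eq:bbound}
b^{(i)}_j>0,\qquad i\mu b^{(i)}_j<\lambda,\qquad i<j\le c .
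\end{equation}
Indeed, $i\mu b^{(i)}_c=\lambda z_i<\lambda$, and the bound at $j+1$ makes the denominator in~\eqref{eq:b} larger than $i\mu$. By~\eqref{eq:vieta}, equation~\eqref{eq:b} also holds for $j\ge c$. Now define
\[
a^{(i)}_j=\pi_{i,j}-b^{(i)}_j\pi_{i,j-1},\qquad j>i .
\]

\begin{lem}\label{lem:key}
For $0\le i\le c$ we have
\begin{align}
a^{(i)}_j&=\frac{b^{(i)}_j}{\lambda}\Bigl(s_{i-1,j}\pi_{i-1,j}+i\mu a^{(i)}_{j+1}\Bigr), && j>i, \label{eq:a}\\
\hat z_i\pi_{i,j}-\pi_{i,j-1}&=\gamma_i\sum_{m\ge0}z_i^m\pi_{i-1,j+m}, && j\ge c. \label{eq:key}
\end{align}
\end{lem}

\begin{proof}
By~\eqref{eq:b}, the coefficient on the left of~\eqref{eq:bal} is $\lambda/b^{(i)}_j+i\mu b^{(i)}_{j+1}$. Hence~\eqref{eq:bal} reads
\[
\frac{\lambda}{b^{(i)}_j}\bigl(\pi_{i,j}-b^{(i)}_j\pi_{i,j-1}\bigr)
=s_{i-1,j}\pi_{i-1,j}+i\mu\bigl(\pi_{i,j+1}-b^{(i)}_{j+1}\pi_{i,j}\bigr),
\]
which is~\eqref{eq:a}. If also $j\ge c$, this says that $a^{(i)}_j=r_i\gamma_i\pi_{i-1,j}+z_ia^{(i)}_{j+1}$. Iterate this relation. The remainder $z_i^ma^{(i)}_{j+m}$ tends to zero because $0\le z_i\le1$ and $\pi$ is summable, and multiplying by $\hat z_i$ gives~\eqref{eq:key}. In the one remaining case, $i=j=c$, equation~\eqref{eq:key} is~\eqref{eq:cut} divided by $\lambda$.
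\end{proof}

To see when the roots $\hat z_i$ are distinct, note that $f_i$ is affine in $i$:
\begin{equation}\label{eq:affine}
f_i(z)-f_k(z)=(i-k)\bigl((\mu-\alpha)z-\mu\bigr).
\end{equation}

\begin{lem}\label{lem:roots}
If $\alpha\ne\mu(1-\rho)$, then $\hat z_0,\dots,\hat z_c$ are distinct. Otherwise they all equal $1/\rho$.
\end{lem}

\begin{proof}
By~\eqref{eq:affine}, a root $z>1$ shared by two of the $f_i$ satisfies $(\mu-\alpha)z=\mu$, and so it is shared by all of them. Then $z=\hat z_c=1/\rho$ and $\alpha=\mu(1-\rho)$. Conversely, for this $\alpha$, equation~\eqref{eq:affine} gives $f_i(1/\rho)=f_c(1/\rho)=0$ for every $i$.
\end{proof}

We can now prove the main result of~\cite{PD}.

\begin{thm}\label{thm:main}
Let $\rho<1$.

\noindent{\rm (a)} For $0\le i<j\le c$,
\[
\pi_{i,j}=a^{(i)}_j+b^{(i)}_j\pi_{i,j-1}.
\]
The coefficients follow from the backward recursions~\eqref{eq:b} and~\eqref{eq:a}, started at $b^{(i)}_c=r_i$, $a^{(0)}_c=0$ and
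\begin{equation}\label{eq:ac}
a^{(i)}_c=\frac{(c-i+1)\alpha\,\widehat\Pi_{i-1}(z_i)}{i\mu z_i^{c-i}},\qquad 1\le i<c .
\end{equation}
For $i\ge1$ they satisfy $a^{(i)}_j>0$ and $0<b^{(i)}_j<\lambda/(i\mu)$.

\noindent{\rm (b)} If $\alpha\ne\mu(1-\rho)$, then for $0\le i\le c$ and $n\ge0$,
\begin{equation}\label{eq:tail}
\pi_{i,c-1+n}=\sum_{k=0}^iA_{i,k}\hat z_k^{-n},\qquad\text{and so}\qquad
\widehat\Pi_i(z)=z^{c-i}\sum_{k=0}^i\frac{A_{i,k}}{\hat z_k-z},
\end{equation}
where
\begin{equation}\label{eq:A}
A_{i,k}=\frac{(c-i+1)\alpha\hat z_k}{f_i(\hat z_k)}A_{i-1,k}\quad(k<i),\qquad
A_{i,i}=\pi_{i,c-1}-\sum_{k<i}A_{i,k}.
\end{equation}
\end{thm}

\begin{proof}
(a) The starting values $a^{(i)}_c$ are given by~\eqref{eq:key} at $j=c$, since $r_i/\lambda=z_i/(i\mu)$ for $i\ge1$. The value~\eqref{eq:ac} is positive, and~\eqref{eq:a} preserves positivity. The bounds on $b^{(i)}_j$ are~\eqref{eq:bbound}.

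(b) By Lemma~\ref{lem:roots}, $f_i(\hat z_k)\ne0$ for $k<i$. Suppose that the first formula in~\eqref{eq:tail} holds for row $i-1$, as it trivially does for the empty row $-1$. For $n\ge1$, summing the geometric series in~\eqref{eq:key} and using~\eqref{eq:f} gives
\[
\hat z_i\pi_{i,c-1+n}-\pi_{i,c-2+n}
=\sum_{k<i}\frac{\gamma_i\hat z_k}{\hat z_k-z_i}A_{i-1,k}\hat z_k^{-n}
=\sum_{k<i}(\hat z_i-\hat z_k)A_{i,k}\hat z_k^{-n}.
\]
The sequence $\sum_{k\le i}A_{i,k}\hat z_k^{-n}$ satisfies the same first-order recursion, and it equals $\pi_{i,c-1}$ at $n=0$. The two sequences therefore agree.
\end{proof}

\begin{remark}
By~\eqref{eq:affine}, $f_i(\hat z_k)=(i-k)((\mu-\alpha)\hat z_k-\mu)$. Thus in case~(b) the first recursion in~\eqref{eq:A} has the solution
\[
A_{i,k}=\binom{c-k}{i-k}\left(\frac{\alpha\hat z_k}{(\mu-\alpha)\hat z_k-\mu}\right)^{i-k}A_{k,k}.
\]
\end{remark}

\begin{remark}
Our statement corrects some misprints in~\cite{PD}. There $A_{0,0}$ has an extra factor $\lambda$, the factor $(c-i+1)\alpha$ is missing from several of the $A_{i,k}$, the formula for $A_{c,k}$ departs from~\eqref{eq:A}, and the numerator of $a^{(1)}_j$ lacks $\mu a^{(1)}_{j+1}$. Also, Remark~5 of~\cite{PD} takes $\hat z_1,\dots,\hat z_{c-1}$ to be always distinct. This fails when $c\ge3$ and $\alpha=\mu(1-\rho)$. For instance, $(c,\lambda,\mu,\alpha)=(3,3,2,1)$ gives $f_i(z)=(3z-i)(2-z)$.
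\end{remark}

\subsection{Expressions that allow coincident roots}
The same induction works for every $\alpha$ if we replace geometric sequences by their convolutions. For $k\le i$, let $e_{k,i}(n)$ be the coefficient of $z^n$ in $z^{i-k}/\prod_{l=k}^i(1-r_lz)$, and let $e_{k,i}=0$ for $k>i$. Multiplying this series by $1-r_iz$, or by $1-r_kz$, shows that for $k\le i$ and $n\ge0$,
\begin{equation}\label{eq:e}
e_{k,i}(n+1)=r_ie_{k,i}(n)+e_{k,i-1}(n)=r_ke_{k,i}(n)+e_{k+1,i}(n).
\end{equation}

\begin{thm}\label{thm:all}
Let $\rho<1$, with $\alpha>0$ arbitrary. For $0\le i\le c$ and $n\ge0$,
\begin{equation}\label{eq:all}
\pi_{i,c+n}=\sum_{k=0}^iB_{i,k}e_{k,i}(n),\qquad\text{and so}\qquad
\widehat\Pi_i(z)=\sum_{k=0}^i\frac{B_{i,k}z^{c-k}}{\prod_{l=k}^i(1-r_lz)},
\end{equation}
where $B_{i,-1}=0$, $B_{i,i}=\pi_{i,c}$ and
\begin{equation}\label{eq:B}
B_{i,k}=\frac{z_iB_{i,k-1}+r_i\gamma_i(r_kB_{i-1,k}+B_{i-1,k-1})}{1-z_ir_k},\qquad 0\le k<i .
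\end{equation}
All $B_{i,k}$ with $0\le k\le i$ are positive. If $\alpha=\mu(1-\rho)$, then $e_{k,i}(n)=\binom{n}{i-k}\rho^{\,n-i+k}$.
\end{thm}

\begin{proof}
Assume the first formula in~\eqref{eq:all} for row $i-1$, and put $u(n)=\sum_{k<i}B_{i,k}e_{k,i-1}(n)$. The second identity in~\eqref{eq:e}, together with~\eqref{eq:B}, gives
\[
u(n)-z_iu(n+1)=r_i\gamma_i\sum_{k<i}(r_kB_{i-1,k}+B_{i-1,k-1})e_{k,i-1}(n)=r_i\gamma_i\pi_{i-1,c+n+1}.
\]
Since every $r_l<1$, we have $u(n)\to0$. Iterating and comparing with~\eqref{eq:key}, we find $u(n)=\pi_{i,c+n+1}-r_i\pi_{i,c+n}$. By the first identity in~\eqref{eq:e}, the sequence $y(n)=\sum_{k\le i}B_{i,k}e_{k,i}(n)$ also satisfies $y(n+1)-r_iy(n)=u(n)$. As $y(0)=\pi_{i,c}$, this proves~\eqref{eq:all}. Positivity follows from~\eqref{eq:B} because $z_ir_k<1$. The last assertion follows from Lemma~\ref{lem:roots} and the binomial series.
\end{proof}

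\begin{remark}[Computation]\label{rem:cost}
The formulas determine $\pi$ in finitely many steps. Start from the provisional value $\pi_{0,0}=1$ and take the rows in increasing order. Once row $i-1$ is known, $\widehat\Pi_{i-1}$ can be evaluated at $1$ and at $z_i$ in $O(c)$ operations, from~\eqref{eq:tail} or by nested multiplication in~\eqref{eq:all}. Equation~\eqref{eq:cut} gives
\[
i\mu\pi_{i,i}=\sum_{j=i}^{c-1}(j-i+1)\alpha\pi_{i-1,j}+(c-i+1)\alpha\widehat\Pi_{i-1}(1).
\]
Then Theorem~\ref{thm:main}(a) gives $\pi_{i,i+1},\dots,\pi_{i,c}$, and~\eqref{eq:A} or~\eqref{eq:B} gives the tail of row $i$. At the end, divide by $\sum_i\Pi_i(1)$. Each row costs $O(c)$, so the total is $O(c^2)$ arithmetic operations, besides the $c-1$ square roots needed for~\eqref{eq:f}. The $A_{i,k}$ may have either sign, whereas with~\eqref{eq:B} every probability is built from earlier ones using nonnegative coefficients.
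\end{remark}

\begin{remark}[Factorial moments]
Expanding at $z=1$ gives all factorial moments:
\[
\frac{\Pi_i^{(n)}(1)}{n!}=\sum_{j=i}^{c-1}\binom{j-i}{n}\pi_{i,j}+\sum_{k=0}^i\sum_{m=0}^nM_{k,m},
\]
where, by~\eqref{eq:tail} and~\eqref{eq:all},
\[
M_{k,m}=\begin{cases}
\dbinom{c-i}{n-m}\dfrac{A_{i,k}}{(\hat z_k-1)^{m+1}}, & \alpha\ne\mu(1-\rho),\\[3ex]
\dbinom{c-k}{n-m}\dbinom{i-k+m}{m}\dfrac{B_{i,k}\,\rho^m}{(1-\rho)^{i-k+m+1}}, & \alpha=\mu(1-\rho).
\end{cases}
\]
\end{remark}

\subsection{Conditional stochastic decomposition}
Let $(C,N)$ have the distribution $\pi$, and let $Q^{(c)}$ be distributed as $N-c$ given $C=c$. In the M/M/$c$ queue without setup times, the corresponding variable $Q^{(c)}_{ON-IDLE}$ takes the value $n\ge0$ with probability $(1-\rho)\rho^n$. The decomposition in~\cite[Section~3.2]{PD} is the case $i=c$ of~\eqref{eq:key}. Earlier results of this kind for vacation queues are in~\cite{TLC}.

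\begin{cor}
If $\rho<1$, then $Q^{(c)}\stackrel{d}{=}Q^{(c)}_{ON-IDLE}+Q_{Res}$, where the summands are independent and
\[
\mathbb P(Q_{Res}=n)=\frac{\mathbb P(N-C>n\mid C=c-1)}{\mathbb E[N-C\mid C=c-1]},\qquad n\ge0 .
\]
\end{cor}

\begin{proof}
Put $t_n=\mathbb P(C=c-1,\ N-C>n)$. Since $z_c=1$ and $r_c=\rho$, equation~\eqref{eq:key} reads $\pi_{c,c+n}=\rho(\pi_{c,c+n-1}+\gamma_ct_n)$, with $\pi_{c,c-1}=0$. Hence $\pi_{c,c+n}=\rho\gamma_c\sum_{m=0}^n\rho^{n-m}t_m$. Normalizing this convolution proves the claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:all} makes $Q_{Res}$ explicit. Its generating function is proportional to
\[
(1-\rho z)\Pi_c(z)=\sum_{k=0}^cB_{c,k}\prod_{l=k}^{c-1}\frac{z}{1-r_lz}.
\]
So $Q_{Res}$ is a mixture of the sums $Y_k+\dots+Y_{c-1}$, $0\le k\le c$, with weights proportional to $B_{c,k}/\prod_{l=k}^{c-1}(1-r_l)$. Here the $Y_l$ are independent and $\mathbb P(Y_l=n)=(1-r_l)r_l^{n-1}$ for $n\ge1$.
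\end{remark}

\section{The Matrices $G$ and $R$}\label{sec:matrix}
Section~4 of~\cite{PD} computes $\pi$ a second time by matrix analytic methods, and finds the matrices of the homogeneous part entry by entry. Identity~\eqref{eq:affine} also gives these matrices quickly.

Let $Q_{-1}=\mathrm{diag}(0,\mu,\dots,c\mu)$. Let $Q_0$ have entries $-(\lambda+i\mu+(c-i)\alpha)$ at $(i,i)$ and $(c-i)\alpha$ at $(i,i+1)$, and zeros elsewhere. Let $G_{i,k}$ be the probability that the chain started at $(i,c+1)$ first reaches $\{N=c\}$ in row $k$. Let $R$ be the rate matrix, so that $(\pi_{i,j+1})_i=(\pi_{i,j})_iR$ for $j\ge c$. We use the standard relations~\cite{LR}
\begin{equation}\label{eq:GR}
Q_{-1}+Q_0G+\lambda G^2=O,\qquad R=-\lambda(Q_0+\lambda G)^{-1}.
\end{equation}
By the second one, it suffices to find $G$.

\begin{prop}
If $\rho<1$, then $G=H\,\mathrm{diag}(z_0,\dots,z_c)H^{-1}$, where $H$ is upper triangular with unit diagonal and
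\[
H_{i,k}=\binom{c-i}{k-i}\left(\frac{\alpha z_k}{\mu(1-z_k)+\alpha z_k}\right)^{k-i},\qquad i<k .
\]
\end{prop}

\begin{proof}
The row cannot decrease while $N>c$, so $G$ is upper triangular. The diagonal of the first equation in~\eqref{eq:GR} gives $f_i(G_{i,i})=0$, and hence $G_{i,i}=z_i$. By~\eqref{eq:affine},
\[
f_i(z_k)=(k-i)\bigl(\mu(1-z_k)+\alpha z_k\bigr)\ne0,\qquad i\ne k,
\]
so these eigenvalues are distinct. Let $h$ be the eigenvector for $z_k$ with $h_k=1$ and $h_i=0$ for $i>k$. Applying~\eqref{eq:GR} to $h$ gives $f_i(z_k)h_i=(c-i)\alpha z_kh_{i+1}$ for $i<k$. Therefore $h_i=H_{i,k}$.
\end{proof}

In particular $G_{c,c}=1$, which corrects the value $\lambda/(c\mu)$ printed in~\cite{PD}.

\section{Comparison with Other Approaches}\label{sec:comp}
\begin{remark}
The generating function proof in~\cite{PD} treats $i=0$, $i=1$, $1<i<c$ and $i=c$ separately. For a middle row it derives a functional equation, substitutes $z_i$ to remove an unknown, divides by $z-z_i$ and expands in partial fractions. The last row uses l'H\^opital's rule, and the decomposition is a further calculation with transforms. Here Lemma~\ref{lem:key} covers all rows, and the only analytic input is that $\pi_{i,j}\to0$ as $j\to\infty$. Equation~\eqref{eq:key} closes the boundary recursion when $j=c$, gives the tail as $j$ varies, and is the decomposition when $i=c$. The distinctness of the roots, which~\cite{PD} partly cites and partly assumes, is settled by~\eqref{eq:affine}.
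\end{remark}

\begin{remark}
Clearing analysis~\cite{CAP} applies to a wider class of chains. It rests on an occupation time formula for stationary distributions and on expected occupation times in an M/M/1 clearing model, which are computed separately. It ends with a finite linear system for the coefficients and the boundary probabilities, and it has separate theorems for distinct and for equal ratios. For the present model, Lemma~\ref{lem:key} replaces both occupation time results and also solves the boundary equations.
\end{remark}

\begin{remark}
The recursive renewal reward method~\cite{RRR} aims at means and transforms rather than individual probabilities. The matrix analytic algorithm in~\cite{PD} needs $c$ additional rate matrices for the boundary and $O(c^3)$ operations. These matrices are not needed here.
\end{remark}

\section{Numerical Example}\label{sec:ex}
We illustrate the case of coincident roots. Let $c=2$, $\lambda=\mu=2$ and $\alpha=1$, so that $r_i=1/2$ and $z_i=i/2$. Starting the procedure of Remark~\ref{rem:cost} from the convenient value $\pi_{0,0}=18$, we find $\pi_{0,1}=12$, $\pi_{1,1}=18$ and
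\[
B_{0,0}=6,\qquad (B_{1,0},B_{1,1})=(2,13),\qquad (B_{2,0},B_{2,1},B_{2,2})=\left(\tfrac12,\tfrac{21}4,\tfrac{17}2\right).
\]
The three rows have masses $42$, $52$ and $42$, which add up to $136$. After normalization, for $n\ge0$,
\[
\pi_{0,2+n}=\frac{6}{136\cdot2^n},\qquad
\pi_{1,2+n}=\frac{4n+13}{136\cdot2^n},\qquad
\pi_{2,2+n}=\frac{(n+1)(2n+17)}{272\cdot2^n}.
\]
As a check, $\mathbb E[C]=(52+2\cdot42)/136=1=\lambda/\mu$, in agreement with Little's law.

\section{Conclusion}\label{sec:concl}
The exact solution of the stable M/M/$c$/Setup queue follows from one first-order recursion applied row by row. The tails are combinations of geometric sequences unless $\alpha=\mu(1-\rho)$, in which case row $i$ has the tail $\rho^n$ times a polynomial in $n$ of degree $i$. The substitution behind Lemma~\ref{lem:key} does not use the linearity of the rates in $i$, so it may also shorten the analysis of other setup policies.

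\begin{thebibliography}{99}
\bibitem{AR} I.~Adan and J.~Resing, A class of Markov processes on a semi-infinite strip, in \emph{Numerical Solution of Markov Chains} (1999), 41--57.

\bibitem{AEL} J.~R. Artalejo, A.~Economou and M.~J. Lopez-Herrero, Analysis of a multiserver queue with setup times, \emph{Queueing Systems} 51 (2005), 53--76.

\bibitem{BHST} A.~Bobbio, A.~Horv\'ath, M.~Scarpa and M.~Telek, Acyclic discrete phase type distributions: properties and a parameter estimation algorithm, \emph{Performance Evaluation} 54 (2003), 1--32.

\bibitem{BZ} Q.~Bu and Y.~Q. Zhao, GTH algorithm, censored Markov chains, and $RG$-factorization in block-form, arXiv:2604.14347 (2026).

\bibitem{CAP} S.~Doroudi, B.~Fralix and M.~Harchol-Balter, Clearing analysis on phases: exact limiting probabilities for skip-free, unidirectional, quasi-birth-death processes, arXiv:1503.05899 (2015).

\bibitem{RRR} A.~Gandhi, S.~Doroudi, M.~Harchol-Balter and A.~Scheller-Wolf, Exact analysis of the M/M/$k$/setup class of Markov chains via recursive renewal reward, \emph{Queueing Systems} 77 (2014), 177--209.

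\bibitem{GHA} A.~Gandhi, M.~Harchol-Balter and I.~Adan, Server farms with setup costs, \emph{Performance Evaluation} 67 (2010), 1123--1138.

\bibitem{GH} W.~K. Grassmann and D.~P. Heyman, Equilibrium distribution of block-structured Markov chains with repeating rows, \emph{Journal of Applied Probability} 27 (1990), 557--576.

\bibitem{LR} G.~Latouche and V.~Ramaswami, \emph{Introduction to Matrix Analytic Methods in Stochastic Modeling}, SIAM, 1999.

\bibitem{PD} T.~Phung-Duc, Exact solutions for M/M/$c$/Setup queues, arXiv:1406.3084 (2014).

\bibitem{PDfinite} T.~Phung-Duc, Multiserver queues with finite capacity and setup time, in \emph{Analytical and Stochastic Modelling Techniques and Applications}, Springer, 2015.

\bibitem{SAL} J.~Selen, I.~Adan and J.~van Leeuwaarden, Product-form solutions for a class of structured multi-dimensional Markov processes, arXiv:1310.8114 (2013).

\bibitem{TLC} N.~Tian, Q.-L. Li and J.~Cao, Conditional stochastic decompositions in the M/M/$c$ queue with server vacations, \emph{Stochastic Models} 15 (1999), 367--377.
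\end{thebibliography}
\end{document}
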